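# A short complexity proof for a full Nesterov–Todd step infeasible interior-point method for symmetric cone linear complementarity problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the complexity theorem of Kheirfam and Mahdavi-Amiri (Bull. Iranian Math. Soc. 42 (2016), no. 7, 55–66) for their infeasible interior-point method for the monotone linear complementarity problem over a symmetric cone of rank $r$. Suppose that the starting point dominates a solution, and let $\Lambda>0$ be the logarithm of the required error reduction. With the original parameters, the method stops within $46r\Lambda$ iterations if $\Lambda\ge6$, and within $46r\Lambda+3$ iterations in all cases. An example shows that some correction for small $\Lambda$ is necessary. The proof writes the proximity measure as an inner product and applies the Cauchy–Schwarz inequality, which removes the need for spectral comparison theorems. It also dispenses with one assumption on the data and allows the constant $46$ to be lowered to $32$ by taking a larger update parameter.

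**Keywords:** Linear complementarity problem, infeasible interior-point method, symmetric cones, Nesterov–Todd direction, polynomial complexity.

**MSC(2010):** Primary: 90C33; Secondary: 90C51.

## 1. Introduction

Let $(\mathcal J,\circ)$ be a Euclidean Jordan algebra of rank $r$, with identity $e$, inner product $\langle x,y\rangle=\operatorname{tr}(x\circ y)$ and cone of squares $\mathcal K$. Let $q\in\mathcal J$, and let $M:\mathcal J\to\mathcal J$ be linear and monotone, meaning that $\langle u,Mu\rangle\ge0$ for all $u$. The symmetric cone linear complementarity problem (SCLCP) asks for $x,s\in\mathcal K$ with

$$
s=Mx+q,\qquad x\circ s=0. \tag{1.1}
$$

Interior-point methods (IPMs) were placed in the Jordan algebraic setting by Faybusovich [2], and Rangarajan [12] analyzed infeasible IPMs over symmetric cones. Roos [13] introduced an infeasible IPM for linear optimization that takes only full Newton steps. It was carried over, with the Nesterov–Todd (NT) direction, to symmetric optimization by Gu, Zangiabadi and Roos [4] and to SCLCP by Kheirfam and Mahdavi-Amiri [5]. These methods follow each feasibility step with centering steps. Roos [14] later removed the centering steps for linear optimization, and Kheirfam and Mahdavi-Amiri [6] did the same for SCLCP. Theorem 3.7 of [6], which gives the iteration bound of the resulting method, is the subject of this note.

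The main difficulty in [6] is that the NT scaling changes from one iterate to the next. To control the new scaled vector, that paper uses a similarity relation, an eigenvalue inequality of Sturm [16] and a norm inequality of Schmieta and Alizadeh [15]. It also draws on [4, 5] for a positivity criterion and for trace estimates of the scaling point and of the iterate.

The proof below uses none of these results and never estimates the new scaled vector. The squared proximity measure is an inner product of two vectors, and it can be evaluated in any scaling. We keep the old scaling, in which each of the two vectors solves a Lyapunov equation whose right-hand side is known explicitly. The Cauchy–Schwarz inequality then bounds the new proximity (Lemma 3.1). Two applications of monotonicity bound the step (Lemma 3.2), and the rest is arithmetic.

Several ingredients are known. The inner product in Lemma 2.1 is a version of the gradient proximity measure of Nesterov and Todd [11]; see also Myklebust and Tunçel [9]. Lemma 3.2 follows the classical technique of Zhang [17] and Mizuno [8], in which the initial residual is expressed through a solution. Lee and Yun [7, Lemmas 4.4 and 4.6] recently used this technique for a full-step method over the nonnegative orthant. The lower bound in (1.2) below is standard, and [6] applies an estimate of this kind to the new scaled vector. The simplification comes from applying it to the two factors in Lemma 2.1 instead.

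We now list the background that is needed. Facts (F1)–(F3) can be found in [1, Chapters II and III]. For (F4), see [10] and [3, Lemma 3.2]. Write $L(x)y=x\circ y$ and $P(x)=2L(x)^2-L(x^2)$.

- **(F1)** Each $x\in\mathcal J$ has a spectral decomposition with real eigenvalues $\lambda_1(x),\dots,\lambda_r(x)$, whose sum is $\operatorname{tr}(x)$. They are all nonnegative exactly when $x\in\mathcal K$, and all positive exactly when $x\in\operatorname{int}\mathcal K$. We write $\|x\|=\langle x,x\rangle^{1/2}=(\sum_i\lambda_i(x)^2)^{1/2}$ and $\|x\|_\infty=\max_i|\lambda_i(x)|$. Powers such as $x^{-1}$ and $x^{1/2}$ are defined through the eigenvalues.
- **(F2)** Each $L(x)$ is self-adjoint, and $\mathcal K$ is a self-dual convex cone. In particular, $\langle x,z\rangle\ge0$ for $x,z\in\mathcal K$.
- **(F3)** For $u\in\operatorname{int}\mathcal K$, the operator $G=P(u)$ is self-adjoint, has inverse $P(u^{-1})$ and maps $\mathcal K$ onto itself. Moreover, $(Gy)^{-1}=G^{-1}y^{-1}$ for $y\in\operatorname{int}\mathcal K$.
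- **(F4)** For $x,s\in\operatorname{int}\mathcal K$ there is a unique $w\in\operatorname{int}\mathcal K$, the NT scaling point, with $P(w^{1/2})^{-1}x=P(w^{1/2})s$.

Since $x-\lambda_{\min}(x)e$ and $\lambda_{\max}(x)e-x$ lie in $\mathcal K$, (F2) gives

$$
\lambda_{\min}(x)\operatorname{tr}(z)\le\langle x,z\rangle\le\lambda_{\max}(x)\operatorname{tr}(z)\qquad(z\in\mathcal K).
$$

Taking $z=y^2$ shows that the spectrum of $L(x)$ lies in $[\lambda_{\min}(x),\lambda_{\max}(x)]$. Also, $\|z\|\le\operatorname{tr}(z)$ for $z\in\mathcal K$. Therefore

$$
\lambda_{\min}(x)\|y\|\le\|x\circ y\|\le\|x\|\,\|y\|\qquad(x,y\in\mathcal J), \tag{1.2}
$$

$$
\lambda_{\min}(x)\|z\|\le\langle x,z\rangle\qquad(x,z\in\mathcal K). \tag{1.3}
$$

Section 2 recalls the algorithm of [6] and rewrites its proximity measure. In Section 3 we bound the proximity after a step, then bound the step itself, fix the parameters and count the iterations.

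## 2. Infeasible full-NT step IPM

A pair $(x,s)\in\mathcal K\times\mathcal K$ is called an $\epsilon$-solution of (1.1) if $\langle x,s\rangle\le\epsilon$ and $\|s-Mx-q\|\le\epsilon$.

### 2.1. The perturbed problem

Throughout, $\rho_p$ and $\rho_d$ are positive numbers such that some solution $(x^*,s^*)$ of (1.1) satisfies

$$
\|x^*\|_\infty\le\rho_p,\qquad\|s^*\|_\infty\le\rho_d. \tag{2.1}
$$

The further standing assumption $\|\rho_pMe+q\|\le\rho_d$ of [6] is not needed. Put

$$
x^0=\rho_pe,\qquad s^0=\rho_de,\qquad\mu^0=\rho_p\rho_d,\qquad r_q^0=s^0-Mx^0-q.
$$

For $0<\nu\le1$, we call $(x,s)$ *strictly feasible for $\nu$* if

$$
s-Mx-q=\nu r_q^0,\qquad x,s\in\operatorname{int}\mathcal K. \tag{2.2}
$$

In the algorithm, the barrier parameter is always $\mu=\nu\mu^0$.

Given $x,s\in\operatorname{int}\mathcal K$ with NT scaling point $w$, and given $\mu>0$, define

$$
G=P(w^{1/2}),\qquad v=\frac{G^{-1}x}{\sqrt\mu}=\frac{Gs}{\sqrt\mu},\qquad\delta(x,s;\mu)=\frac12\|v-v^{-1}\|. \tag{2.3}
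$$

The starting point is strictly feasible for $\nu=1$ and has $v=e$, so $\delta(x^0,s^0;\mu^0)=0$. The following lemma computes $\delta$ in an arbitrary scaling.

**Lemma 2.1.** *Let $u,y,z\in\operatorname{int}\mathcal K$ and $\mu,t>0$. Put $H=P(u)$, $x=\sqrt\mu\,Hy$ and $s=\sqrt\mu\,H^{-1}z$. Then*

$$
4\,\delta(x,s;t\mu)^2=\frac1t\,\langle y-tz^{-1},\,z-ty^{-1}\rangle.
$$

*Proof.* By (F3), $x-t\mu s^{-1}=\sqrt\mu\,H(y-tz^{-1})$ and $s-t\mu x^{-1}=\sqrt\mu\,H^{-1}(z-ty^{-1})$. As $H$ is self-adjoint,

$$
\frac1{t\mu}\langle x-t\mu s^{-1},\,s-t\mu x^{-1}\rangle=\frac1t\langle y-tz^{-1},\,z-ty^{-1}\rangle.
$$

The left side depends only on $x$, $s$ and the product $t\mu$. We may therefore evaluate it with $(t\mu,1)$ in place of $(\mu,t)$ and with the NT scaling of $(x,s)$ in place of $H$. Then $y$ and $z$ both become the vector $v$ associated with $(x,s;t\mu)$, and the right side becomes $\|v-v^{-1}\|^2$. $\square$

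### 2.2. An iteration of the algorithm

Fix $\theta\in(0,1)$. Let $(x,s)$ be strictly feasible for $\nu$, let $\mu=\nu\mu^0$, and take $G$ and $v$ from (2.3). The search direction of [6] is

$$
\Delta x=\sqrt\mu\,Gd_x,\qquad\Delta s=\sqrt\mu\,G^{-1}d_s,
$$

where

$$
M\Delta x-\Delta s=\theta\nu r_q^0,\qquad d_x+d_s=v^{-1}-v. \tag{2.4}
$$

The second equation is equivalent to the scaled Newton equation $v\circ(d_x+d_s)=e-v^2$, because $L(v)$ is invertible by (1.2). Eliminating $d_s$ from (2.4) leaves a linear equation for $d_x$ with operator $I+GMG$. Since $GMG$ is monotone, this operator is invertible, so the direction exists and is unique.

The iteration sets

$$
x^+=x+\Delta x,\qquad s^+=s+\Delta s,\qquad\nu^+=(1-\theta)\nu,\qquad\mu^+=(1-\theta)\mu.
$$

By (2.2) and (2.4), $s^+-Mx^+-q=\nu^+r_q^0$.

### 2.3. The algorithm

The method of [6] is summarized in Figure 1.

> **Input:** accuracy $\epsilon>0$; update parameter $\theta\in(0,1)$; bounds $\rho_p,\rho_d$.
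>
> Set $(x,s,\mu,\nu):=(x^0,s^0,\mu^0,1)$.
>
> **While** $\max\{\langle x,s\rangle,\|s-Mx-q\|\}>\epsilon$, solve (2.4) and set $(x,s,\mu,\nu):=(x^+,s^+,\mu^+,\nu^+)$.

*Figure 1: The algorithm.*

## 3. Analysis of the algorithm

In Subsections 3.1–3.3 we consider one iteration, starting from a pair $(x,s)$ that is strictly feasible for $\nu$. We write

$$
\delta=\delta(x,s;\mu),\qquad\delta^+=\delta(x^+,s^+;\mu^+),\qquad\eta=\max\{\|d_x\|,\|d_s\|\}.
$$

### 3.1. Upper bound for $\delta^+$

Put $y=v+d_x$ and $z=v+d_s$. Then $x^+=\sqrt\mu\,Gy$ and $s^+=\sqrt\mu\,G^{-1}z$, and (2.4) gives

$$
y\circ z=v^2+v\circ(v^{-1}-v)+d_x\circ d_s=e+d_x\circ d_s. \tag{3.1}
$$

**Lemma 3.1.** *If $\beta:=\lambda_{\min}(v)-\eta>0$, then $(x^+,s^+)$ is strictly feasible for $\nu^+$, and*

$$
2\delta^+\le\frac{\theta\sqrt r+\eta^2}{\beta\sqrt{1-\theta}}.
$$

*Proof.* The element $y-\beta e=(v-\lambda_{\min}(v)e)+(d_x+\eta e)$ is a sum of two elements of $\mathcal K$. Hence $\lambda_{\min}(y)\ge\beta$, and likewise $\lambda_{\min}(z)\ge\beta$. By (F3), $x^+,s^+\in\operatorname{int}\mathcal K$, which proves strict feasibility.

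Let $t=1-\theta$. By (3.1),

$$
z\circ(y-tz^{-1})=y\circ(z-ty^{-1})=y\circ z-te=\theta e+d_x\circ d_s.
$$

The upper bound in (1.2) shows that this element has norm at most $\theta\sqrt r+\eta^2$. The lower bound in (1.2) then shows that $y-tz^{-1}$ and $z-ty^{-1}$ both have norm at most $(\theta\sqrt r+\eta^2)/\beta$. Now apply Lemma 2.1, with $H=G$, and the Cauchy–Schwarz inequality. $\square$

### 3.2. Upper bound for $\eta$

**Lemma 3.2.** *We have*

$$
\eta\le2\delta+\theta\,\frac{r+\|v\|^2}{\lambda_{\min}(v)}.
$$

*Proof.* By (2.1), $\bar x=x^0-x^*$ and $\bar s=s^0-s^*$ lie in $\mathcal K$. Since $r_q^0=\bar s-M\bar x$, the linear equations in (2.2) and (2.4) can be written as

$$
s-s^*-\nu\bar s=M(x-x^*-\nu\bar x),\qquad\Delta s+\theta\nu\bar s=M(\Delta x+\theta\nu\bar x). \tag{3.2}
$$

Define $a=\nu G^{-1}\bar x/\sqrt\mu$ and $b=\nu G\bar s/\sqrt\mu$. Both lie in $\mathcal K$.

Monotonicity, applied to the first equation in (3.2), gives

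$$
\langle x^*+\nu\bar x,s\rangle+\langle x,s^*+\nu\bar s\rangle\le\langle x,s\rangle+\langle x^*+\nu\bar x,\,s^*+\nu\bar s\rangle.
$$

The left side is at least $\nu\langle\bar x,s\rangle+\nu\langle x,\bar s\rangle=\mu\langle v,a+b\rangle$. On the right, $\langle x,s\rangle=\mu\|v\|^2$. Because $\langle x^*,s^*\rangle=0$ and $\nu^2\le\nu$, the last term is at most $\nu\langle x^*+\bar x,s^*+\bar s\rangle=\nu\langle x^0,s^0\rangle=r\mu$. With (1.3), we obtain

$$
\lambda_{\min}(v)\,(\|a\|+\|b\|)\le\langle v,a+b\rangle\le r+\|v\|^2. \tag{3.3}
$$

Monotonicity, applied to the second equation in (3.2), gives $\langle d_x+\theta a,d_s+\theta b\rangle\ge0$. Equivalently,

$$
\|d_x-d_s+\theta(a-b)\|\le\|d_x+d_s+\theta(a+b)\|.
$$

Since $\|d_x+d_s\|=2\delta$, it follows that $\|d_x-d_s\|\le2\delta+2\theta(\|a\|+\|b\|)$. Thus

$$
\eta\le\tfrac12\big(\|d_x+d_s\|+\|d_x-d_s\|\big)\le2\delta+\theta(\|a\|+\|b\|),
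$$

and (3.3) finishes the proof. $\square$

### 3.3. Values for $\theta$ and $\tau$

We keep the proximity threshold $\tau=1/16$ of [6]. The range of $\theta$ below includes the value $1/(46r)$ used there.

**Lemma 3.3.** *Let $0<\theta\le1/(32r)$ and $\delta\le1/16$. Then $(x^+,s^+)$ is strictly feasible for $\nu^+$, and*

$$
\delta^+\le\frac1{16},\qquad\langle x^+,s^+\rangle\le\mu\Big(r+\frac1{256}\Big).
$$

*Proof.* Every eigenvalue $\lambda$ of $v$ is positive and satisfies $|\lambda-1|\le|\lambda-\lambda^{-1}|\le2\delta\le1/8$. Hence $\lambda_{\min}(v)\ge7/8$ and $\|v\|^2\le81r/64$. Lemma 3.2 yields

$$
\eta\le\frac18+\frac1{32}\cdot\frac{145}{64}\cdot\frac87<\frac18+\frac1{12}=\frac5{24}.
$$

So Lemma 3.1 applies, with $\beta\ge7/8-5/24=2/3$. As $\theta\sqrt r\le1/32$ and $\sqrt{1-\theta}\ge31/32$, it gives

$$
2\delta^+\le\frac32\cdot\frac{32}{31}\Big(\frac1{32}+\frac{25}{576}\Big)=\frac{43}{372}<\frac18.
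$$

Finally, taking traces in (3.1) and using $4\langle d_x,d_s\rangle\le\|d_x+d_s\|^2=4\delta^2$, we get

$$
\langle x^+,s^+\rangle=\mu\langle y,z\rangle=\mu\big(r+\langle d_x,d_s\rangle\big)\le\mu(r+\delta^2).\qquad\square
$$

### 3.4. Complexity

Put

$$
N=\max\{\operatorname{tr}(x^0\circ s^0),\|r_q^0\|\},\qquad\Lambda=\log\frac N\epsilon.
$$

If $\epsilon\ge N$, the starting point is already an $\epsilon$-solution. The remaining case is covered by the main result.

**Theorem 3.4.** *Suppose that the monotone problem (1.1) has a solution $(x^*,s^*)$ with $\|x^*\|_\infty\le\rho_p$ and $\|s^*\|_\infty\le\rho_d$. Let $0<\epsilon<N$ and $1/(46r)\le\theta\le1/(32r)$. Then the algorithm is well defined and finds an $\epsilon$-solution in fewer than*

$$
\frac\Lambda\theta+3-\frac\Lambda2
$$

*iterations. In particular, for $\theta=1/(46r)$ it takes at most*

$$
46r\log\frac{\max\{\operatorname{tr}(x^0\circ s^0),\|r_q^0\|\}}{\epsilon}
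$$

*iterations when $\Lambda\ge6$, and at most three more when $\Lambda<6$. For $\theta=1/(32r)$, the same holds with $32$ in place of $46$.*

*Proof.* The starting point has $\delta=0$. By Lemma 3.3 and induction, the $k$th iterate $(x^k,s^k)$ is strictly feasible for $\nu=(1-\theta)^k$ and has proximity at most $1/16$. Its residual has norm $(1-\theta)^k\|r_q^0\|$.

Since $r+1/256\le r(1+\theta)\le r/(1-\theta)$, Lemma 3.3 also gives, for $k\ge1$,

$$
\langle x^k,s^k\rangle\le(1-\theta)^{k-1}\mu^0\Big(r+\frac1{256}\Big)\le(1-\theta)^{k-2}\operatorname{tr}(x^0\circ s^0).
$$

Thus both quantities in the stopping test are at most $(1-\theta)^{k-2}N$. Now

$$
-\log(1-\theta)=\sum_{j\ge1}\frac{\theta^j}{j}\ge\sum_{j\ge1}\frac{\theta^j}{2^{j-1}}=\Big(\frac1\theta-\frac12\Big)^{-1}.
$$

Hence the algorithm stops no later than iteration $k=2+\lceil(1/\theta-1/2)\Lambda\rceil$, and this number is less than $\Lambda/\theta+3-\Lambda/2$. $\square$

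**Remark 3.5.** Theorem 3.7 of [6] states the bound $46r\Lambda$ without a restriction on $\Lambda$. In that form it needs a small correction, because the gap $\langle x,s\rangle$ lags one step behind $r\mu$.

For example, take $\mathcal J=\mathbb R$, $M=0$ and $q=\rho_p=\rho_d=1$. All assumptions of [6] hold, with $(x^*,s^*)=(0,1)$. For $\theta=1/46$, the iterates are $s^k=1$ and $x^k=(45/46)^{k-1}$ for $k\ge1$. If $\epsilon=\exp(-1)$, then $46r\Lambda=46$, but the gap after $46$ iterations is $(1+1/45)^{-45}>\epsilon$. So the additive allowance for small $\Lambda$ in Theorem 3.4 cannot be dropped altogether.
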